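\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The sample complexity of learning latent tree Ising models in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider learning the law of the $n$ leaves of a zero-field Ising model on an unknown tree, with no condition on the tree or on its edge weights. About $n$ samples suffice if computation is free, whereas the best known polynomial-time learner uses about $n^{14}$. We give a polynomial-time proper learner that reaches Kullback--Leibler error $\kappa$ from $\tilde O(n^2/\kappa^2)$ samples. We also show that the exponent of $n$ cannot be lowered under the planted clique hypothesis, even by improper learners that output an evaluable probability mass function. Under the bipartite form of that hypothesis the dependence on $\kappa$ is optimal too. The upper bound yields a sharp comparison inequality: two such models, on possibly different trees, whose pairwise correlations agree to within $\eps$ are at squared Hellinger distance $\tilde O(n\eps)$.
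\end{abstract}

\section{Introduction}

\subsection{Context and motivation}
In a latent tree Ising model a random sign is passed along the edges of a tree, each edge flipping it with its own probability, and only the signs at the leaves are recorded. This is the Cavender--Farris--Neyman model of phylogenetics, and one of the simplest graphical models with many hidden variables. The tree itself cannot always be recovered, because an edge that almost never flips leaves almost no trace, and a very noisy edge hides what lies behind it. The law of the leaves, however, can be estimated whatever the edges are.

The cost of doing so efficiently has remained unknown. When every vertex is observed, the Chow--Liu algorithm reaches total variation error $\tau$ from $\tilde O(n/\tau^2)$ samples, which is optimal \cite{DP21,BGPV21}. With hidden vertices the same number suffices for an exhaustive search over trees \cite{KDDC23}. The first polynomial-time learner free of assumptions on the edges is due to Cryan, Goldberg and Goldberg \cite{CGG01}. The best guarantee we know of is that of Kandiros, Daskalakis, Dagan and Choo \cite{KDDC23}: $\tilde O(n^{14}/\tau^6)$ samples, or $\tilde O(n^4/\tau^2)$ if the tree is given. This leaves open where between $1$ and $14$ the true exponent lies, and in particular whether hidden vertices force an efficient learner to use more data.

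\subsection{Contribution}
Theorem~\ref{thm:main} shows that the exponent is $2$, the lower bound being conditional on the planted clique hypothesis. Our learner is deterministic, looks only at the empirical pairwise correlations, and returns a latent tree Ising model.

The upper bound has two ingredients. The first, given in Propositions~\ref{pro:order}--\ref{pro:clusters}, bounds the divergence between two models when every correlation of one is below the corresponding correlation of the other. No relation between the two trees is assumed. The second, Proposition~\ref{pro:fit}, is an algorithm which fits a model from below to noisy correlations and loses only a constant factor in the uniform norm. The lower bound comes from the reduction in Theorem~\ref{thm:reduction}.

\subsection{Related work}
Learning these models in total variation was introduced in \cite{FK99} and studied further in \cite{ADFK97}, with guarantees that depend on the edge weights. The result of \cite{CGG01} also covers asymmetric binary channels, and \cite{MR06} treats larger alphabets with nonsingular transition matrices. The analysis in \cite{KDDC23} bounds total variation by $\eps$ times a polynomial in $n$, where $\eps$ is the largest difference between pairwise correlations. The factor is of order $n^2$ when the trees coincide and is a higher power of $n$ otherwise. Corollary~\ref{cor:compare} gives the factor $n^2$ for arbitrary trees, and shows that the laws are already close once $\eps$ is slightly below $1/n$.

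Fitting trees to noisy distances has a long history. Our algorithm measures overlaps of paths from a reference leaf, as in \cite{ABFPT99}. Like the method of \cite{CTAW11}, it builds a spanning tree on the observed variables and then inserts hidden vertices locally. A constant-factor fit of correlations in the uniform norm was obtained for fully observed trees in \cite{BBK21}.

Several tools in the analysis are classical: folding of graphs \cite{Sta83}, total positivity \cite{KR80}, the supermodular order \cite{MS02}, and the comparison of information flow with percolation \cite{EKPS00,PW20}. The first inequality of Proposition~\ref{pro:order} has a Gaussian counterpart in the duality theory for totally positive likelihoods \cite{LUZ19}. Our reduction treats rows of an adjacency matrix as samples, following \cite{BR13}.

\subsection{Organisation of the paper}
Section~\ref{sec:setting} defines the model and the hardness hypotheses, and Section~\ref{sec:main} states the results. Section~\ref{sec:order} introduces the ordering of models on which the analysis rests. The algorithm is in Section~\ref{sec:upper}, the reduction in Section~\ref{sec:lower}, and open questions in Section~\ref{sec:conclusion}. Section~\ref{sec:proofs} contains the proofs.

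\subsection{Notation}
Logarithms are natural and $C$ denotes a universal constant whose value may change. The notation $\tilde O$ hides logarithmic factors. Laws on finite sets are identified with their mass functions. We write $\Ent$ for entropy, $\KL(P,Q)=\sum P\log(P/Q)$, $\TV(P,Q)=\frac12\sum|P-Q|$ and $h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. Recall that $h^2\le\TV\le\sqrt{\KL/2}$ and $h^2\le\KL/2$.

\section{Setting}\label{sec:setting}
Take a finite tree with weights $\theta_e\in[-1,1]$ on its edges, and place labels $1,\dots,n$, where $n\geq2$, on some of its vertices. Give one vertex a uniform spin in $\{\pm1\}$. Independently for each edge $e$, let the spins at its two ends agree with probability $(1+\theta_e)/2$. We observe the labelled spins $X=(X_1,\dots,X_n)$, and $\cP_n$ denotes the set of all possible laws of $X$. Requiring the labels to sit at leaves gives the same set, since edges of weight $1$ are allowed. The correlation $\alpha^P_{ij}=\EE_P[X_iX_j]$ is the product of the weights along the path from $i$ to $j$.

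A \emph{learner} receives $N$ independent samples from an unknown $P\in\cP_n$. It returns a circuit which evaluates some probability mass function $Q$ on $\{\pm1\}^n$. A \emph{proper} learner, which returns a weighted tree, is a special case by the sum-product algorithm.

The \emph{advantage} of a test between two laws is the difference between its acceptance probabilities under them. In the problem $\mathsf B(M,n,p,q)$ one sees an $M\times n$ binary matrix. Under the null its entries are independent fair bits. Under the alternative each row is marked with probability $p$ and each column with probability $q$, independently, and entries whose row and column are both marked are changed to $1$. We use the following two hypotheses, stated with independent marking; see \cite{BR13,BB20} for background.
\begin{itemize}
\item \emph{Planted clique.} Let $c>0$ and $p\le M^{-1/2-c}$. Every randomised polynomial-time test has advantage $o(1)$ between $G(M,1/2)$ and the same graph with a clique planted on a set containing each vertex independently with probability $p$.
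\item \emph{Bipartite planted clique.} Let $c>0$, let $M$ and $n$ be polynomially related, and let $p\le M^{-1/2-c}$ and $q\le n^{-1/2-c}$. Every randomised polynomial-time test has advantage $o(1)$ for $\mathsf B(M,n,p,q)$.
\end{itemize}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and suppose that $\eps=\sqrt{2\log(n^2/\delta)/N}\le1$. There is a proper learner, using $O(Nn^2+n^3)$ operations on real numbers, whose output $\hat P$ satisfies
\[
\KL(P,\hat P)\le Cn\eps\log^2(n/\eps),\qquad \TV(P,\hat P)\le Cn^2\eps
\]
with probability at least $1-\delta$, for every $P\in\cP_n$.

Conversely, fix $\gamma\in(0,1)$ and $a\ge0$, and put $\kappa=10^{-4}n^{-a}$. Assume the planted clique hypothesis if $a=0$, and its bipartite form if $a>0$. Then no polynomial-time learner using $n^{2-\gamma}/\kappa^2$ samples achieves $h^2(P,Q)\le\kappa$ with probability at least $2/3$ for all large $n$ and all $P\in\cP_n$.
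\end{theorem}

Solving for $N$ gives the sample complexity.

\begin{corollary}\label{cor:samples}
In polynomial time one can reach Kullback--Leibler or squared Hellinger error $\kappa$ from $\tilde O(n^2/\kappa^2)$ samples, and total variation error $\tau$ from $\tilde O(\min\{n^2/\tau^4,\,n^4/\tau^2\})$ samples. Under the planted clique hypothesis, for no $\gamma>0$ can a polynomial-time learner reach error $10^{-4}$ in any of these losses from $O(n^{2-\gamma})$ samples.
\end{corollary}

The proof also gives an inequality which involves no sampling.

\begin{corollary}\label{cor:compare}
If $P,Q\in\cP_n$ and $\max_{ij}|\alpha^P_{ij}-\alpha^Q_{ij}|\le\eps\le1$, then
\[
h^2(P,Q)\le Cn\eps\log^2(n/\eps),\qquad \TV(P,Q)\le Cn^2\eps .
\]
\end{corollary}

The first bound is sharp up to logarithms whenever $n\eps\le1$. Indeed, for $n/2$ independent pairs having correlation $1$ under $P$ and $1-\eps$ under $Q$, one has $h^2=1-(1-\eps/2)^{n/4}$.

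Here is an outline of the upper bound. After changing signs we may assume that all weights are nonnegative. The learner finds a model $R$ whose correlations lie below those of $P$ by at most $C\eps$. This forces the tree of $P$ to be obtainable from that of $R$ by repeatedly gluing two adjacent edges together. Each gluing increases the mean of every supermodular function, and $\log R$ is such a function. Hence $\KL(P,R)\le\Ent(R)-\Ent(P)$.

It remains to compare two entropies. We show that at each gluing the entropy falls by at most a logarithmic multiple of the fall in the expected number of clusters of a percolation process. Cluster counts on different trees can then be compared directly, by percolating on both trees at once.

\section{Ordering models by their correlations}\label{sec:order}
Call a model \emph{ferromagnetic} if its weights are nonnegative. Give each edge of such a model the length $-\log\theta_e$, and regard it as a segment. The tree becomes a metric space $(T,d)$, in which edges of weight zero simply separate components. For points $y,z\in T$ let $[y,z]$ be the path between them and let $\alpha(y,z)=e^{-d(y,z)}$. For labels we write $d_{ij}$ and $\alpha_{ij}$. The \emph{overlap}
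\[
g_i(j,k)=\tfrac12(d_{ij}+d_{ik}-d_{jk})
\]
is the length of $[i,j]\cap[i,k]$. A ferromagnetic model is \emph{regular} if all its edge lengths are positive and finite and its labels sit at distinct leaves. Regular models give positive mass to every configuration.

For ferromagnetic models we write $R\preceq P$ if $\alpha^R_{ij}\le\alpha^P_{ij}$ for all $i,j$.

\begin{proposition}\label{pro:order}
If $R\preceq P$ are regular, then
\[
\KL(P,R)\le\Ent(R)-\Ent(P),\qquad \TV(P,R)\le\tfrac12\sum_{i<j}(\alpha^P_{ij}-\alpha^R_{ij}).
\]
\end{proposition}

Now cut the tree of $P$ at the points of a Poisson process of rate $2$ per unit length, so that edge $e$ stays intact with probability $\theta_e^2$. Let $\Psi(P)$ be the expected number of resulting pieces that contain a label.

\begin{proposition}\label{pro:entropy}
If $R\preceq P$ are regular, then for every $\eta>0$,
\[
\Ent(R)-\Ent(P)\le\big(3+\log(1+1/\eta)\big)\big(\Psi(R)-\Psi(P)+10n^2\eta\big).
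\]
\end{proposition}

\begin{proposition}\label{pro:clusters}
If $R\preceq P$ are regular and $\max_{ij}(\alpha^P_{ij}-\alpha^R_{ij})\le\eps\le1$, then
\[
\Psi(R)-\Psi(P)\le30\,n\eps\log(e/\eps).
\]
\end{proposition}

\section{Upper bounds}\label{sec:upper}
The fitting algorithm receives $\eps>0$ and a symmetric nonnegative matrix $\beta$ of lower bounds on the correlations, with $\beta_{ii}=1$. It has four steps.

\emph{Step 1: rescaling.} Divide $\eps$ and the off-diagonal entries of $\beta$ by $100$. This corresponds to moving each label to the tip of a new edge of length $\log10$.

\emph{Step 2: a spanning forest.} Call $\textsc{Split}(1,\{2,\dots,n\})$. The procedure $\textsc{Split}(u,W)$ repeats the following until $W$ is empty.
\begin{enumerate}
\item Choose $v\in W$ maximising $\beta_{uv}$. If $\beta_{uv}<\eps$, call $\textsc{Split}(v,W\setminus\{v\})$ and return. In this case $v$ is the root of a new component.
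\item Otherwise make $v$ a child of $u$, and set
\[
\rho_v=\tfrac12\sqrt{\beta_{uv}},\qquad r_v=\log(1/\rho_v),\qquad b_i=\min\Big\{\frac{\beta_{ui}+\eps}{\rho_v},\ \frac{\beta_{vi}+\eps}{4\rho_v}\Big\}\quad(i\in W).
\]
\item Link distinct $i,j\in W$ when $\beta_{ij}>b_ib_j$. Let $G_v$ be the component of $v$ in this graph.
\item Call $\textsc{Split}(v,G_v\setminus\{v\})$ and remove $G_v$ from $W$.
\end{enumerate}

\emph{Step 3: gluing.} Make each edge $uv$ of the forest a segment of length $\log(1/\beta_{uv})$. For every vertex $u$ and every two neighbours $v,w$ of $u$, put
\[
\underline g_u(v,w)=\max\Big\{\log10,\ \frac12\log\frac{\beta_{vw}}{(\beta_{uv}+\eps)(\beta_{uw}+\eps)}\Big\}.
\]
Identify the initial parts of the segments $uv$ and $uw$, starting from $u$. The length identified is $\min\{\underline g_u(v,w),r_v,r_w\}$ if both are children of $u$, and $\min\{\underline g_u(v,w),r_w\}$ if $v$ is the parent of $u$.

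\emph{Step 4: undoing the rescaling.} Move each non-isolated label inwards by $\log10$, and connect the components by edges of weight zero.

\begin{proposition}\label{pro:fit}
Let $P$ be ferromagnetic, with $\beta_{ij}\le\alpha^P_{ij}\le\beta_{ij}+\eps$ for all $i,j$. Then the algorithm returns, in $O(n^3)$ operations, a ferromagnetic $R\in\cP_n$ such that
\[
\alpha^P_{ij}-800\eps\le\alpha^R_{ij}\le\alpha^P_{ij}\qquad\text{for all }i,j.
\]
\end{proposition}

Together with Section~\ref{sec:order}, this gives a deterministic guarantee for weights of either sign.

\begin{theorem}\label{thm:deterministic}
Given a symmetric matrix $\tilde\alpha$ and $\eps\in(0,1]$, one can compute $\hat P\in\cP_n$ in $O(n^3)$ operations with the following property. Every $P\in\cP_n$ with $\max_{i\ne j}|\alpha^P_{ij}-\tilde\alpha_{ij}|\le\eps$ satisfies
\[
\KL(P,\hat P)\le Cn\eps\log^2(n/\eps),\qquad\TV(P,\hat P)\le Cn^2\eps.
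\]
\end{theorem}

\section{Lower bounds}\label{sec:lower}
The hard models have depth two. The leaves form many small groups, and each group hangs from a hidden spin which only rarely disagrees with an observed root. A planted submatrix supplies the samples for one such group. A single group has too little effect on the law for a learner to need it, so the reduction adds many groups of its own. The learner cannot tell which group was planted, and it must account for most of them.

\begin{theorem}\label{thm:reduction}
Fix $\gamma\in(0,1)$ and $a\ge0$. Put
\[
\kappa=10^{-4}n^{-a},\qquad N=\lceil n^{2-\gamma}/\kappa^2\rceil,\qquad p=\kappa n^{\gamma/4-1},\qquad q=10^{-4}n^{\gamma/4-1}.
\]
Suppose a polynomial-time learner using $N$ samples achieves $h^2(P,Q)\le\kappa$ with probability at least $2/3$ for every $P\in\cP_n$. Then, for large $n$, there is a randomised polynomial-time test with advantage at least $1/2$ for $\mathsf B(2N,n,p,q)$.
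\end{theorem}

\section{Conclusions and future directions}\label{sec:conclusion}
Hiding the internal vertices of a tree Ising model leaves the statistical sample complexity nearly linear in $n$. Under the planted clique hypothesis it makes the polynomial-time sample complexity quadratic, and pairwise correlations suffice to attain this rate.

In Kullback--Leibler and Hellinger loss our bounds match in the accuracy as well as in $n$. In total variation they do not. Since $h^2\le\TV$, the conditional lower bound is $n^{2-\gamma}/\tau^2$, against the upper bound $\min\{n^2/\tau^4,n^4/\tau^2\}$. An inequality $\TV\le\tilde O(n\eps)$ in Corollary~\ref{cor:compare} would close this gap, but we have not proved one.

The reduction relies on the tree being unknown, so a nearly linear number of samples might still be enough for an efficient learner that is given the tree. Finally, our proofs use the symmetry between the two spin values. We do not know the right exponent for the asymmetric models of \cite{CGG01}.

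\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{pro:order}}
Subdividing an edge, or deleting an unlabelled leaf, changes neither the law of $X$ nor $\Psi$. We perform these operations and their inverses freely. A \emph{fold} takes two edges $ow_1$ and $ow_2$ of equal length at a vertex $o$ and identifies them. The result is again a tree.

\begin{lemma}\label{lem:fold}
If $R\preceq P$ are regular, then $P$ is obtained from $R$ by at most $10n^2$ folds.
\end{lemma}
\begin{proof}
Let $(T,d)$ and $(\hat T,\hat d)$ be the trees of $P$ and $R$. We may assume that each has at most $2n$ vertices. The map $\varphi$ sending each label of $\hat T$ to the same label of $T$ is $1$-Lipschitz. We extend it to the other vertices one at a time. For a new vertex $y$, consider the closed balls of centre $\varphi(z)$ and radius $\hat d(y,z)$, where $z$ ranges over the vertices already treated. They intersect pairwise, because $d(\varphi(z),\varphi(z'))\le\hat d(y,z)+\hat d(y,z')$. Finitely many pairwise intersecting subtrees of a tree have a common point, and we take such a point as $\varphi(y)$.

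Next shorten each edge $yz$ of $\hat T$ to length $d(\varphi(y),\varphi(z))$. Shortening by $2L$ amounts to folding two adjacent pieces of the edge, each of length $L$, and deleting the unlabelled leaf that appears. This takes at most $2n$ folds, after which $\varphi$ extends isometrically to each edge.

Subdivide $T$ at the images of the vertices of $\hat T$, and then $\hat T$ at the preimages of the vertices of $T$. Now $\hat T$ has at most $8n^2$ edges, each mapped onto an edge of $T$. As in \cite{Sta83}, whenever two edges at a vertex have the same image we fold them, which lowers the number of edges by one. When no such pair remains, $\varphi$ sends paths without backtracking to paths without backtracking. It is then an isometric embedding which respects the labels.
\end{proof}

For a vertex $o$ of a ferromagnetic model, with spin $\sigma$, let $m=\EE[\sigma\mid X]$. Let $\pi$ be the probability that $o$ remains connected to some label in the percolation defining $\Psi$. The following is a case of the information-percolation bound \cite{EKPS00,PW20}.

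\begin{lemma}\label{lem:percolation}
We have $\EE m^2\le\pi\le\sum_i\alpha(o,i)^2$.
\end{lemma}
\begin{proof}
The second inequality is a union bound. We prove the first by induction on the tree. It is trivial if $o$ is labelled or if there are no labels. Attaching a new root by an edge of weight $\theta$ multiplies both sides by $\theta^2$.

Suppose then that the tree consists of two parts meeting at $o$, with quantities $m_k$ and $\pi_k$, and let $P_k$ be the law of the labels in part $k$. Given $\sigma$, those labels have law $P_k(1+\sigma m_k)$. So the joint law is $P_1P_2(1+m_1m_2)$, and $m=(m_1+m_2)/(1+m_1m_2)$. Under $P_1\otimes P_2$ the variables $m_1,m_2$ are independent and symmetric. Averaging over their signs and using convexity,
\[
\EE(1-m^2)=\EE_{P_1\otimes P_2}\frac{(1-m_1^2)(1-m_2^2)}{1+m_1m_2}\ge\EE(1-m_1^2)\,\EE(1-m_2^2)\ge(1-\pi_1)(1-\pi_2)=1-\pi ,
\]
where $0/0$ is read as $0$.
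\end{proof}

We now examine one fold, of edges $ow_1$ and $ow_2$ of length $L$. Removing these edges leaves three parts, rooted at $w_1$, $w_2$ and $o$. For $k=1,2,3$ let $P_k$ be the law of the labels in part $k$, and let $\bar m_k$ and $\bar\pi_k$ be the quantities of Lemma~\ref{lem:percolation} at its root.

Perform the fold gradually, and let $t\in[0,L]$ be the length not yet identified. Thus $t=L$ before the fold and $t=0$ after it. The three parts hang from a junction by edges of lengths $t$, $t$ and $L-t$. Put
\[
m_1=e^{-t}\bar m_1,\qquad m_2=e^{-t}\bar m_2,\qquad m_3=e^{-(L-t)}\bar m_3.
\]
Averaging over the spin at the junction shows that the law of $X$ is
\begin{equation}\label{eq:law}
P^{(t)}=P_1P_2P_3\,Z,\qquad Z=1+m_1m_2+m_1m_3+m_2m_3 .
\end{equation}
Only the term $m_1m_2$ depends on $t$. Hence
\begin{equation}\label{eq:difference}
P^{(0)}-P^{(L)}=(1-e^{-2L})\,(P_1\bar m_1)\otimes(P_2\bar m_2)\otimes P_3 .
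\end{equation}

Let $f$ be supermodular, meaning that $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for the coordinatewise order. We have $P_k\bar m_k=(P_k^+-P_k^-)/2$, where $P_k^\pm$ is the law of the labels in part $k$ given root spin $\pm1$. In a ferromagnetic model each edge may be viewed as copying its input with probability $\theta_e$ and otherwise drawing a fresh sign. This couples $X_k^\pm\sim P_k^\pm$ so that $X_k^+\ge X_k^-$. Take the two couplings and $X^{(3)}\sim P_3$ independent. The sum of $f$ against \eqref{eq:difference} is then a nonnegative multiple of
\[
\EE\big[f(X_1^+,X_2^+,X^{(3)})+f(X_1^-,X_2^-,X^{(3)})-f(X_1^+,X_2^-,X^{(3)})-f(X_1^-,X_2^+,X^{(3)})\big]\ge0 .
\]
By Lemma~\ref{lem:fold}, it follows that $\EE_Pf\ge\EE_Rf$.

Under $R$, the logarithm of the joint law of all spins is a constant plus $\sum_{yz}J_{yz}\sigma_y\sigma_z$ with $J_{yz}\ge0$, which is supermodular. Every marginal of a log-supermodular law is log-supermodular \cite[Proposition~3.2]{KR80}. We may therefore take $f=\log R$, and obtain
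\[
\KL(P,R)=-\Ent(P)-\EE_P\log R\le-\Ent(P)-\EE_R\log R=\Ent(R)-\Ent(P).
\]

For the second claim, let $A_k$ be the sum of $\alpha(w_k,i)$ over the labels of part $k=1,2$. Lemma~\ref{lem:percolation} gives $\EE|\bar m_k|\le A_k$. So the $\ell^1$ norm of \eqref{eq:difference} is at most $(1-e^{-2L})A_1A_2$. This is exactly the increase of $\sum_{i<j}\alpha_{ij}$ during the fold. Summing over the folds completes the proof. \qed

\subsection{Proof of Proposition~\ref{pro:entropy}}
We keep the notation of the previous proof and compare the derivatives of $\Ent$ and $\Psi$ along one fold, for $0<t<L$.

\paragraph{The entropy}
Write $\EE_0$ for expectation under $P_1\otimes P_2\otimes P_3$, under which the $m_k$ are independent and symmetric. By \eqref{eq:law} we have $\Ent(P^{(t)})=\sum_k\Ent(P_k)-\EE_0[Z\log Z]$. Since $\partial_tZ=-2m_1m_2$ has mean zero,
\[
\partial_t\Ent(P^{(t)})=2\EE_0[m_1m_2\log Z]
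=\frac12\EE_0\Big[ab\log\frac{(1+ab)^2-c^2(a+b)^2}{(1-ab)^2-c^2(a-b)^2}\Big].
\]
Here $a,b,c$ are the absolute values of $m_1,m_2,m_3$, and we have averaged over their signs. The numerator exceeds the denominator by $4ab(1-c^2)$. The denominator is at least $(1-c^2)(1-ab)^2$, because $|a-b|\le1-ab$. So the ratio is at most $(1+ab)^2/(1-ab)^2$.

For $y=ab\le e^{-2t}$, comparing power series gives
\[
\log\frac{1+y}{1-y}\le y\Big(2+\log\frac1{1-y^2}\Big)\le y\big(2+\log(1+1/t)\big).
\]
Put $\pi_1=e^{-2t}\bar\pi_1$, $\pi_2=e^{-2t}\bar\pi_2$ and $\pi_3=e^{-2(L-t)}\bar\pi_3$. Lemma~\ref{lem:percolation} now yields
\begin{equation}\label{eq:dH}
\partial_t\Ent(P^{(t)})\le\big(2+\log(1+1/t)\big)\pi_1\pi_2 .
\end{equation}

\paragraph{The cluster count}
The junction is connected to a label of part $k$ with probability $\pi_k$, independently over $k$. If this happens for $K$ parts, then the total number of labelled pieces is the sum of the numbers for the separate parts, minus $(K-1)_+$. Hence
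\[
\Psi(P^{(t)})=\text{const}-(\pi_1\pi_2+\pi_1\pi_3+\pi_2\pi_3-\pi_1\pi_2\pi_3),
\]
and therefore
\begin{equation}\label{eq:dPsi}
\partial_t\Psi(P^{(t)})=4\pi_1\pi_2-2\pi_1\pi_2\pi_3\ge\pi_1\pi_2 .
\end{equation}

\paragraph{Integration}
For $t\ge\eta$, \eqref{eq:dH} and \eqref{eq:dPsi} give $\partial_t\Ent\le(2+\log(1+1/\eta))\,\partial_t\Psi$. The range $t<\eta$ contributes at most
\[
\int_0^\eta\big(2+\log(1+1/t)\big)\,dt\le\eta\big(3+\log(1+1/\eta)\big).
\]
Since $\partial_t\Psi\ge0$ throughout, summing over the at most $10n^2$ folds proves the proposition. \qed

\subsection{Proof of Proposition~\ref{pro:clusters}}
Let $(T,d)$ and $(\hat T,\hat d)$ be the trees of $P$ and $R$, and write $\alpha=\alpha^P$. The hypothesis gives $\hat d_{jk}\ge d_{jk}$ for all $j,k$, and
\begin{equation}\label{eq:stretch}
\hat d_{jk}-d_{jk}\le2\eps/\alpha_{jk}\le1\qquad\text{whenever }\alpha_{jk}\ge2\eps .
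\end{equation}
Root $T$ anywhere, and renumber the labels in nondecreasing order of their distance to the root. In either tree, the number of labelled pieces equals the number of labels $i$ that are connected to no $j<i$. Fix $i$. It suffices to show that the probability that $i$ is connected to some $j<i$ is smaller in $\hat T$ than in $T$ by at most $30\eps\log(e/\eps)$.

The numbering has the following consequence in $T$:
\begin{equation}\label{eq:upwards}
\text{for }j<i,\text{ the first half of }[i,j]\text{ lies on the path from $i$ to the root.}
\end{equation}
So $i$ is connected in $T$ to some $j<i$ with $d_{ij}\ge s$ with probability at most $e^{-s}$. At a cost of $15\eps$ we may thus restrict attention to
\[
J=\{j<i:\alpha_{ij}\ge15\eps\},
\]
which we may assume to be nonempty.

For nonempty $S\subseteq J$, let $g(S)=\min_{j,k\in S}g_i(j,k)$, with $j=k$ allowed. This is the length of the part common to all the paths from $i$ to $S$ in $T$. Define $\hat g(S)$ in the same way in $\hat T$. Evaluating $\hat g$ at a pair that attains $g(S)$, and using $\hat d_{jk}\ge d_{jk}$ and \eqref{eq:stretch}, we get
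\begin{equation}\label{eq:common}
\hat g(S)-g(S)\le\max_{j\in S}(\hat d_{ij}-d_{ij})\le\max_{j\in S}2\eps/\alpha_{ij}.
\end{equation}

For $t\in[0,1]$, cut $T$ at rate $2(1-t)$ and, independently, cut $\hat T$ at rate $2t$. Let $S_t$ be the set of $j\in J$ that remain connected to $i$ in both trees, and let $F(t)=\PP(S_t\neq\emptyset)$. We must bound $F(0)-F(1)$. One additional cut empties a nonempty $S_t$ exactly when it falls on the common part of the paths from $i$ to $S_t$. Differentiating with respect to the two rates therefore gives
\begin{equation}\label{eq:russo}
-F'(t)=2\,\EE\big[\mathbf 1\{S_t\ne\emptyset\}\,\big(\hat g(S_t)-g(S_t)\big)\big].
\end{equation}

Split $J$ into the classes $J_s=\{j\in J:s\le d_{ij}<s+1\}$, for integers $s\ge0$. A nonempty class has $e^{-s}\ge15\eps$, so there are at most $\log(1/\eps)$ of them. By \eqref{eq:upwards}, $g(J_s)\ge s/2$. For $j,k\in J_s$ it follows that $d_{jk}\le s+2$, and so $\alpha_{jk}\ge15e^{-2}\eps\ge2\eps$. Then \eqref{eq:stretch} gives $\hat g(J_s)\ge(s-1)/2$. Consequently
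\[
\PP(S_t\cap J_s\ne\emptyset)\le e^{-2(1-t)g(J_s)-2t\hat g(J_s)}\le e^{1-s}.
\]
Combining this with \eqref{eq:common} and \eqref{eq:russo}, and summing over the nonempty classes,
\[
-F'(t)\le2\sum_s2\eps e^{s+1}e^{1-s}\le30\eps\log(1/\eps).
\]
Integrating over $t$ and adding $15\eps$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{pro:fit}}
We work after Step~1. So $(T,d)$ is the tree of $P$ with a new edge of length $\log10$ at each label. We have $\beta\le\alpha\le\beta+\eps$, and $\alpha_{ij}\le1/100$ for $i\ne j$. We repeatedly use that $\alpha(y,z)\ge\alpha(y,o)\alpha(o,z)$, with equality if $o\in[y,z]$.

\paragraph{Gates}
Suppose $v$ is made a child of $u$. Let $W$ be the set of remaining labels at that moment, and write $\rho=\rho_v\le1/20$. The choice of $v$ gives
\begin{equation}\label{eq:best}
\alpha_{ui}\le2\beta_{uv}=8\rho^2\le2\alpha_{uv}\qquad(i\in W).
\end{equation}
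In particular $\alpha_{uv}<\rho$, so $[u,v]$ has an interior point $z_v$ at distance $r_v$ from $u$. We call it the \emph{gate} of $v$. By \eqref{eq:best},
\begin{equation}\label{eq:gate}
\alpha(u,z_v)=\rho,\qquad 4\rho\le\alpha(v,z_v)\le4\rho+\eps/\rho,\qquad \alpha(i,z_v)\le8\rho\le2\alpha(v,z_v)\quad(i\in W).
\end{equation}
Every label $i$ in the component of $u$ has $z_v\in[i,u]$ or $z_v\in[i,v]$. Hence, for all $i$,
\[
\alpha(i,z_v)=\min\{\alpha_{ui}/\rho,\ \alpha_{vi}/\alpha(v,z_v)\}.
\]
Compare this with the definition of $b_i$. Each term of $b_i$ is at least the corresponding term here. If the first term attains the minimum here, then $b_i\le\alpha(i,z_v)+\eps/\rho$. If the second does, then $b_i\le\alpha(i,z_v)(1+\eps/(4\rho^2))+\eps/(4\rho)$. In both cases
\[
\alpha(i,z_v)\le b_i\le\alpha(i,z_v)+3\eps/\rho,
\]
and also $b_i\le2\beta_{uv}/\rho=8\rho$.

If $i$ and $j$ are linked, then $\alpha_{ij}>\alpha(i,z_v)\alpha(j,z_v)$, so $[i,j]$ avoids $z_v$. Therefore
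\begin{equation}\label{eq:behind}
G_v\text{ lies in the component of }T\setminus\{z_v\}\text{ that contains }v.
\end{equation}
If they are not linked, then $\alpha_{ij}\le b_ib_j+\eps$. Therefore
\begin{equation}\label{eq:cross}
\alpha_{ij}\le\alpha(i,z_v)\alpha(j,z_v)+49\eps\qquad(i\in G_v,\ j\in W\setminus G_v).
\end{equation}

We also record how well overlaps are estimated. Each label sits at the tip of an edge of length $\log10$, so for neighbours $v,w$ of $u$ we have $\underline g_u(v,w)\le g_u(v,w)$. If moreover $a=\min\{\alpha_{uv},\alpha_{uw},\alpha_{vw}\}\ge2\eps$, then
\begin{equation}\label{eq:overlap}
2\big(g_u(v,w)-\underline g_u(v,w)\big)\le\frac\eps{\alpha_{uv}}+\frac\eps{\alpha_{uw}}+\frac\eps{\beta_{vw}}\le\frac{4\eps}a,
\qquad \log\frac1{\beta_{uv}}-d_{uv}\le\frac{2\eps}a .
\end{equation}

\paragraph{The output is a forest that dominates $d$}
On the segment from a parent $u$ to a child $v$, let $\hat z_v$ be the point at distance $r_v$ from $u$. The identifications made at $u$ involve only the part between $u$ and $\hat z_v$. By \eqref{eq:behind}, each child $w$ of $v$ has $g_v(u,w)\le d(v,z_v)$. So the identifications made at $v$ involve only a final part of length $d(v,z_v)\le\log(1/\beta_{uv})-r_v$.

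Cutting the forest at the points $\hat z_v$ thus leaves stars on which Step~3 acts separately. Each star becomes a rooted tree. These trees are rejoined at single points in the pattern of a forest, so the result is a metric forest $(\hat T,\hat d)$.

Map the segment $uv$ into $T$ as follows. Its initial part of length $r_v$ goes isometrically onto $[u,z_v]$, its final part of length $d(v,z_v)$ goes isometrically onto $[z_v,v]$, and the rest goes to $z_v$. Since $\underline g\le g$, identified points have the same image. We obtain a $1$-Lipschitz map from $\hat T$ to $T$ that respects labels, and so $\hat d_{ij}\ge d_{ij}$ for all $i,j$.

All segments at a label $v$ are identified along a length of at least $\log10$. Identifications made at a neighbour $u$ of $v$ stay at distance at least $\log10$ from $v$, because $g_u(v,w)\le d_{uv}-\log10$. So each non-isolated label sits at the tip of an unbranched path of length $\log10$. Step~4 is therefore well defined, and it multiplies every off-diagonal correlation by $100$.

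It remains to prove that
\begin{equation}\label{eq:goal}
\hat d_{ij}\le d_{ij}+800\eps/\alpha_{ij}\qquad\text{whenever }\alpha_{ij}\ge100\eps .
\end{equation}
This gives $e^{-\hat d_{ij}}\ge\alpha_{ij}-800\eps$, an inequality which is trivial for the other pairs.

\paragraph{Distances to a gate}
We claim that if $v$ is a child of $u$, $i\in G_v$ and $\alpha_{ui}\ge4\eps$, then
\begin{equation}\label{eq:claim}
\hat d(\hat z_v,i)\le d(z_v,i)+16\eps/\alpha_{ui}.
\end{equation}
We use induction on $|G_v|$. If $i=v$, the excess is at most $\log(\alpha_{uv}/\beta_{uv})\le2\eps/\alpha_{uv}$.

Let $i\neq v$. For every $k\in G_v$, \eqref{eq:gate} and \eqref{eq:behind} give
\begin{equation}\label{eq:gain}
\alpha_{vk}\ge\alpha(v,z_v)\alpha(z_v,k)\ge4\alpha_{uk}.
\end{equation}
In particular $\beta_{vi}\ge\eps$, so the call at $v$ places $i$ in $G_w$ for some child $w$ of $v$.

The gate $z_w$ does not lie on $[v,z_v]$. If it did, \eqref{eq:gate} for $w$ would give
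\[
\alpha(w,z_v)\ge\alpha(w,z_w)\alpha(z_w,z_v)\ge4\alpha(v,z_w)\alpha(z_w,z_v)=4\alpha(v,z_v),
\]
contradicting \eqref{eq:gate} for $v$. By \eqref{eq:behind} it follows that $z_w\in[z_v,i]\subseteq[u,i]$. Hence
\[
\alpha_{uw}\ge\alpha(u,z_w)\alpha(z_w,w)\ge\tfrac12\alpha(u,z_w)\alpha(z_w,i)=\tfrac12\alpha_{ui}.
\]
By \eqref{eq:best} and \eqref{eq:gain}, the correlations $\alpha_{uv}$ and $\alpha_{vw}$ are also at least $\alpha_{ui}/2\ge2\eps$. Now
\begin{align*}
d(z_v,z_w)&=d_{uv}-r_v+r_w-2\min\{g_v(u,w),r_w\},\\
\hat d(\hat z_v,\hat z_w)&\le\log(1/\beta_{uv})-r_v+r_w-2\min\{\underline g_v(u,w),r_w\}.
\end{align*}
By \eqref{eq:overlap}, the second distance exceeds the first by at most $12\eps/\alpha_{ui}$. By the induction hypothesis and \eqref{eq:gain}, $\hat d(\hat z_w,i)$ exceeds $d(z_w,i)$ by at most $16\eps/\alpha_{vi}\le4\eps/\alpha_{ui}$. Since $z_w\in[z_v,i]$, adding the two bounds proves \eqref{eq:claim}.

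\paragraph{Distances between labels}
Let $\alpha_{ij}\ge100\eps$, and consider the deepest call $\textsc{Split}(u,W)$ with $i,j\in W\cup\{u\}$. If one of the two labels is $u$, say $i=u$, then $j$ is placed in $G_w$ for a child $w$ of $u$. In this case \eqref{eq:goal} follows from \eqref{eq:claim}, because $z_w\in[u,j]$.

Otherwise we may assume that $i$ is placed in some $G_v$ while $j$ remains in $W\setminus G_v$. By \eqref{eq:cross},
\begin{equation}\label{eq:detour}
\alpha_{ij}\le2\alpha(i,z_v)\alpha(j,z_v),\qquad d(i,z_v)+d(z_v,j)\le d_{ij}+98\eps/\alpha_{ij}.
\end{equation}
With \eqref{eq:gate}, the first inequality gives $\min\{\alpha_{ui},\alpha_{uj}\}\ge\alpha_{ij}/16\ge4\eps$. So $j$ is later placed in $G_w$ for another child $w$ of $u$, and $r_v\le r_w$.

Every point in the component of $T\setminus\{z_w\}$ containing $w$ is at distance more than $r_w$ from $u$. Hence $z_v$ is not in that component, and $z_w\in[z_v,j]$. It follows from \eqref{eq:gate} and \eqref{eq:detour} that
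\[
\alpha_{vw}\ge\alpha(v,z_v)\alpha(z_v,z_w)\alpha(z_w,w)\ge\tfrac14\alpha(i,z_v)\alpha(z_v,j)\ge\alpha_{ij}/8 .
\]
By \eqref{eq:best} we also have $\alpha_{uv},\alpha_{uw}\ge\alpha_{ij}/32\ge2\eps$. Now
\[
d(z_v,z_w)=r_v+r_w-2\min\{g_u(v,w),r_v,r_w\},
\]
and the same expression with $\underline g$ in place of $g$ is an upper bound for $\hat d(\hat z_v,\hat z_w)$. By \eqref{eq:overlap} the excess is at most $128\eps/\alpha_{ij}$. Adding this to \eqref{eq:detour} and to two uses of \eqref{eq:claim} gives
\[
\hat d_{ij}\le d_{ij}+(128+98+2\cdot256)\,\eps/\alpha_{ij},
\]
which proves \eqref{eq:goal}.

Finally, fewer than $n$ children are created, each at cost $O(n^2)$. The identifications at a vertex of degree $k$ can be closed under transitivity in $O(k^3)$ operations. The total is $O(n^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:deterministic}}
Apply the algorithm to $\beta_{ij}=(|\tilde\alpha_{ij}|-\eps)_+$, $i\ne j$, with tolerance $2\eps$, and let $R$ be its output. If the construction is undefined, then by Proposition~\ref{pro:fit} no model is consistent with $\tilde\alpha$, and we return the uniform law. Otherwise choose signs $\hat s_i$ such that $\hat s_u\hat s_v$ is the sign of $\tilde\alpha_{uv}$ for each edge $uv$ of the spanning forest. Let $\hat P$ be the law of $(\hat s_iX_i)_i$ for $X\sim R$.

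Let $P$ be as in the statement. Multiplying edge signs along paths from a root gives signs $s_i$ such that the law $P_+$ of $(s_iX_i)_i$ is ferromagnetic, with correlations $|\alpha^P_{ij}|$. On an edge of the forest we have $|\tilde\alpha_{uv}|>\eps$, so $\hat s_u\hat s_v=s_us_v$. Thus $\hat s_is_i$ is constant on each component. Under $R$ the components are independent, and each is invariant under a global change of sign. So the divergences between $P$ and $\hat P$ equal those between $P_+$ and $R$. By Proposition~\ref{pro:fit}, $R\preceq P_+$, and their correlations differ by at most $\eps'=\min\{1,1600\eps\}$.

If both models are regular, the result follows from Propositions~\ref{pro:order}--\ref{pro:clusters} with $\eta=\eps'/n$. In general we approximate. Contract the edges of length zero, and move each label to the tip of a new edge of length $1/k$ in both trees. Give the infinite edges of $P_+$ length $k$. Then give the infinite edges of $R$ a length exceeding both $k$ and the diameter of the modified tree of $P_+$. The resulting models are regular and ordered, and their correlations differ by at most $\min\{1,\eps'+e^{-k}\}$. They converge to $P_+$ and $R$ as $k\to\infty$. The bounds pass to the limit because $\TV$ is continuous and $\KL$ is lower semicontinuous. \qed

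\subsection{Proof of Theorem~\ref{thm:reduction}}
Define $m$ by $m+1=\lceil100\kappa/p\rceil$, and put $q'=q/(1+mq)$ and $k=q'(n-1)$. Since $mq\le1/100$, the number $k$ is of order $n^{\gamma/4}$.

\paragraph{The samples}
Discard the last column of the input matrix. Independently assign each other column to one of the groups $S_1,\dots,S_m$, with probability $q'$ each, or else to no group. For each group, mark every row independently with probability $p$. Overwrite the columns of that group with ones in its marked rows and with fresh fair bits elsewhere.

Under the alternative, let $S_0$ be the set of originally marked columns that were assigned to no group. A column lies in $S_0$ with probability $(1-mq')q=q'$, so $S_0,\dots,S_m$ are exchangeable. Under the null put $S_0=\emptyset$.

Convert each row into a sample as follows. Let $X_n$ be a uniform sign. For $i<n$ set $X_i=X_n$ if the $i$th entry is $0$. If it is $1$, set $X_i=-X_n$ with probability $2/3$ and $X_i=X_n$ otherwise. A fair bit thus gives $X_i=-X_n$ with probability $1/3$.

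Given the groups, the samples are independent with a law $P\in\cP_n$. Its tree has root $n$, joined by edges of weight $1-2p$ to one hidden vertex for each group. Each label $i<n$ is joined by an edge of weight $1/3$ to the vertex of its group, or to the root if it has none. Let $P'$ be the same model with $S_0$ replaced by $\emptyset$. The reduction knows $P'$ and can evaluate it. Writing $Y_j(x)=-x_n\sum_{i\in S_j}x_i$, we have
\begin{equation}\label{eq:ratio}
P(x)=P'(x)\big(1-p+p\,2^{Y_0(x)}\big).
\end{equation}

\paragraph{The test}
Run the learner on the first $N$ samples to obtain $Q$. Decide for the alternative if one of the last $N$ samples satisfies $Q(x)\ge\lambda P'(x)$, where $\lambda=p\,2^{k/12}/4$.

Under the null these samples have law $P'$ and are independent of $Q$, given the groups. By Markov's inequality the test errs with probability at most $N/\lambda=o(1)$.

\paragraph{Its power}
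Consider the alternative. With probability $1-o(1)$ all $m+1$ groups have size at least $k/2$. Let $\mathcal G$ be the event that this holds and that $h^2(P,Q)\le\kappa$. Then $\PP(\mathcal G)\ge2/3-o(1)$. Define
\[
E_j=\{x:Y_j(x)\ge|S_j|/6\},\qquad B=\{x:Q(x)<P(x)/4\}.
\]
Under $P$ the events $E_j$ are independent. Given whether the $j$th hidden spin disagrees or agrees with the root, $Y_j$ is a sum of independent signs of mean $1/3$ or $-1/3$ respectively. On $\mathcal G$, Hoeffding's inequality therefore gives $|P(E_j)-p|\le e^{-k/144}=o(p)$. On $\mathcal G$ we also have $P(B)\le8h^2(P,Q)\le8\kappa$.

Let $K$ be the number of the events $E_j$ that occur. Since $K\le1+K(K-1)$, on $\mathcal G$ we have
\[
\sum_{j=0}^mP(E_j\cap B)\le P(B)+\EE_P[K(K-1)]\le8\kappa+(1+o(1))(100\kappa)^2\le(9+o(1))\kappa .
\]
For large $n$, at most a fifth of the indices $j$ can then have $P(E_j\cap B)>p/2$.

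Permuting the groups changes neither $P$, nor the conditional law of $Q$, nor the event $\mathcal G$. By exchangeability, with probability at least $\frac45\cdot\frac23-o(1)$ both $\mathcal G$ and $P(E_0\cap B)\le p/2$ hold. In that case $P(E_0\setminus B)\ge p/3$, and by \eqref{eq:ratio} every $x\in E_0\setminus B$ satisfies $Q(x)\ge\lambda P'(x)$. Since $Np\to\infty$, one of the last $N$ samples falls in this set with probability $1-o(1)$. The advantage is thus at least $8/15-o(1)$. \qed

\subsection{Proofs for Section~\ref{sec:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tilde\alpha_{ij}$ be the empirical mean of $X_iX_j$. By Hoeffding's inequality, all these estimates are accurate to within $\eps$, except with probability at most $n^2e^{-N\eps^2/2}=\delta$. Theorem~\ref{thm:deterministic} then gives the upper bounds.

For the converse, take the parameters of Theorem~\ref{thm:reduction}. Then $N$ is polynomial in $n$, $p^2N=O(n^{-\gamma/2})$ and $q\le n^{-3/4}$. A learner as in the statement would therefore contradict the bipartite planted clique hypothesis. If $a=0$ then $p=q$. In that case an instance of $\mathsf B(2N,n,p,p)$ is obtained from a planted clique instance on $M=2N+n$ vertices, by keeping the edges between the first $2N$ vertices and the last $n$. Since $p^2M=O(n^{-\gamma/2})$, the learner would contradict the planted clique hypothesis itself.
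\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:samples} and~\ref{cor:compare}]
Corollary~\ref{cor:samples} follows from Theorem~\ref{thm:main} and the inequalities between the three losses recalled in the introduction. For Corollary~\ref{cor:compare}, apply Theorem~\ref{thm:deterministic} with $\tilde\alpha=\alpha^P$. The same $\hat P$ is close to both $P$ and $Q$, and we conclude by the triangle inequalities for $h$ and $\TV$.
\end{proof}

\end{document}
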